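\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cvar}{\mathrm{CVaR}_\alpha}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Near-Minimax Peak Excess Risk for Risk-Averse Learning\\ with Slowly Drifting Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
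\maketitle

\begin{abstract}
Dynamic regret adds up the losses of a learner, so it tolerates occasional actions of high risk. We study the \emph{peak risk}: the largest excess Conditional Value at Risk (CVaR) of any action played after a burn-in, exploratory actions included. The cost is unknown, bounded, convex in the decision, and Lipschitz in both the decision and the noise. The learner sees $n$ cost samples at one action per round. The noise distributions are fixed in advance and move by at most $\alpha\nu$ per round in Wasserstein distance, where $\alpha$ is the risk level and $\nu$ is known. Let $\sigma^2=1/(\alpha n)$. We show that the minimax peak risk on the unit ball of any dimension is $\min\{1,(\sigma^2\nu)^{1/4}+\nu^{1/2}\}$, up to factors polynomial in the dimension and polylogarithmic in the horizon. For strongly convex costs with a fixed modulus, the exponents become $2/7$ and $2/3$. The upper bounds come from a cutting-plane algorithm whose excess risk in each round is controlled by the recent drift alone. When the dimension is at least logarithmic in $1/\nu$, we also prove matching bounds on the trade-off between peak risk and dynamic regret. In particular, for convex costs and fixed $\alpha$ and $n$, regret of order $\nu^{1/3}$ per round then forces a peak risk of order $\nu^{2/9}$, although $\nu^{1/4}$ is attainable.
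\end{abstract}

\section{Introduction}\label{sec:intro}

A decision maker who fears rare, large costs can replace the expected cost by its Conditional Value at Risk (CVaR), the mean of the worst $\alpha$-fraction of outcomes \cite{RU}. If the cost distribution is unknown and changing, this risk must be learned while decisions are being made. Wang et al.\ \cite{source} formalized the task. Their learner plays an action, observes several samples of its cost, and competes with the CVaR-optimal action of each round, while the noise distribution drifts in Wasserstein distance. With enough samples, they obtain dynamic regret $\tO(T^{4/5}V_D^{1/5})$ for convex costs and $\tO(T^{3/4}V_D^{1/4})$ for strongly convex costs, where $V_D$ is the total drift over $T$ rounds.

Such a guarantee is risk-averse within a round, but it averages over rounds. A pricing rule can have small regret and still, now and then, post a price at which demand collapses. In a stationary environment one can hope that such experiments come to an end. Under drift they cannot end, because prices that used to be poor have to be tried again.

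We therefore ask how small the excess risk can be kept \emph{in every round}, how this depends on the number of samples, and whether it costs anything in regret.

\subsection{Our Contributions}

We consider bounded Lipschitz costs that are convex in a $d$-dimensional decision, and distributions that do not react to the learner. Suppose that the Wasserstein drift per round is at most $\alpha\nu$, with $\nu$ known.

Our main result, Theorem~\ref{thm:peak}, determines the minimax peak risk up to a factor $\tO(d^9)$. The dependence on the drift, the risk level, the sampling number and the strong convexity modulus is tight. Table~\ref{tab} lists the rates. The lower bound holds on the unit ball in every dimension, including $d=1$, and after an arbitrarily long burn-in. It shows that the benefit of further samples saturates for every algorithm, and it locates the saturation point.

\begin{table}[h]
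\centering
\caption{Order of the minimax peak risk (fixed strong convexity modulus)}\label{tab}
\begin{tabular}{ccc}
\toprule
Sampling number $n$ & Convex & Strongly convex\\
\midrule
$\nu\le\alpha n\le\nu^{-1}$ & $(\nu/(\alpha n))^{1/4}$ & $(\nu/(\alpha n))^{2/7}$\\
$\nu^{-1}<\alpha n\le\nu^{-4/3}$ & $\nu^{1/2}$ & $(\nu/(\alpha n))^{2/7}$\\
$\alpha n>\nu^{-4/3}$ & $\nu^{1/2}$ & $\nu^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

The upper bound follows from Theorem~\ref{thm:iss}, which needs no bound on the drift. It controls the excess risk of each action by the drift in a recent window. It also gives dynamic regret $\tO(d^9T^{2/3}V_D^{1/3})$ from one sample per round, for fixed $\alpha$ and known $V_D\ge1$. This improves the rates of \cite{source} in $T$ and $V_D$, at the cost of a larger power of $d$.

Finally, Theorem~\ref{thm:trade} shows that the two criteria conflict when $d\ge64\ln(8/\nu)$. For convex costs and fixed $\alpha$ and $n$, the best pairs of per-round regret $\varepsilon$ and peak risk $h$ satisfy $\varepsilon h^3\asymp\nu$ in the range $\nu^{1/3}\lesssim\varepsilon\lesssim\nu^{1/4}$, again up to dimension and logarithmic factors.

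\subsection{Related Works}

CVaR learning from bandit feedback was studied in stationary environments in \cite{CX}. The closest works to ours are \cite{source} and its extension to varying risk levels \cite{WWJ}. Both give upper bounds on cumulative regret. For risk-neutral losses with variation $V$, the rate $T^{2/3}V^{1/3}$ goes back to \cite{BGZ}. It is attained for general convex losses in \cite{LBZRA} by an algorithm that does not run in polynomial time. These results do not control individual rounds.

Every-round guarantees appear as the uniform last-iterate criterion of \cite{ULI}. In the stationary finite-armed and linear bandits considered there, they are compatible with near-optimal regret. Tracking bounds such as \cite{CDH} use gradients, smoothness and strong convexity. Safe learning under slowly changing constraints \cite{HUL} keeps a given constraint function below a given level, whereas our level is the unknown, moving optimal value. We know of no earlier minimax rate for the peak risk under drift, even for $\alpha=1$.

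Several of our tools are borrowed. The radial transformation is due to Renegar \cite{Renegar}; see also \cite{Grimmer}. Ellipsoid methods based on inexact values are developed in \cite{NY,GLS,AFHKR,LG}. Random re-testing is a standard device in non-stationary bandits \cite{AGO,WL}. The cost of creeping towards an unknown threshold, and a counting argument of the kind used in Lemma~\ref{lem:cross}, underlie the $T^{3/4}$ regret of bandits with monotone actions \cite{Chen,JLR}. Our learner may move freely, and the need to creep comes from the peak criterion.

\subsection{Outlines}

Section~\ref{sec:problem} states the model. Section~\ref{sec:main} gives the algorithm and the three theorems, and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}$ for the closed unit ball, and $[s]_+=\max\{s,0\}$. For $F:\XC\to\mathbb{R}$, let $\gap_F(x)=F(x)-\min_{\XC}F$. The symbols $\mathcal{O}$, $\lesssim$ and $\asymp$ hide constants, which are absolute unless a parameter is said to be fixed. The symbol $\tO$ also hides powers of $\ln(dT/(r\gamma))$, where $r$ is defined below and $\gamma$ is the failure probability.

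\section{Problem formulation}\label{sec:problem}

The admissible set $\XC\subset\mathbb{R}^d$ is known, compact and convex, with $r\mathbb{B}\subseteq\XC\subseteq\mathbb{B}$. The cost $J:\XC\times\Xi\to[0,1]$ is unknown, and $\Xi$ is a subset of a Euclidean space. Unknown distributions $\DC_1,\dots,\DC_T$ on $\Xi$ are fixed in advance, with $T\ge2$. In round $t$, a possibly randomized learner plays $x_t\in\XC$ and observes $J(x_t,\xi_t^1),\dots,J(x_t,\xi_t^n)$. The $\xi_t^i\sim\DC_t$ are independent and are not observed.

\begin{assumption}\label{as:convex}
For some $m\in[0,1/2]$ and all $\xi$, the function $J(\cdot,\xi)-\frac m2\|\cdot\|^2$ is convex. We call $m=0$ the convex case and $m>0$ the strongly convex case.
\end{assumption}

\begin{assumption}\label{as:lip}
The cost $J$ is $1$-Lipschitz in $x$ and $1$-Lipschitz in $\xi$.
\end{assumption}

The unit constants are a normalization. Regularity in $\xi$ is what allows the Wasserstein distance to control the risk.

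\subsection{CVaR}

For $\alpha\in(0,1]$ and a random variable $Y\in[0,1]$,
\begin{equation}\label{eq:cvar}
\cvar[Y]=\min_{s}\Big\{s+\frac1\alpha\E[Y-s]_+\Big\}=\int_0^1\min\Big\{1,\frac{\PP(Y>y)}{\alpha}\Big\}\,dy .
\end{equation}
We call $C_\DC(x)=\cvar[J(x,\xi)]$, with $\xi\sim\DC$, the \emph{risk function} of $\DC$, and write $C_t=C_{\DC_t}$. By monotonicity, translation invariance and convexity of CVaR, every risk function is $[0,1]$-valued, $1$-Lipschitz and $m$-strongly convex. The effective noise level of one round is
\[
\sigma=(\alpha n)^{-1/2}.
\]

\subsection{Non-stationary distribution}

Let $W_1$ be the Wasserstein distance of order one.

\begin{lemma}[{\cite[Lemma 6]{source}}]\label{lem:w1}
Under Assumption~\ref{as:lip}, $\sup_x|C_\DC(x)-C_{\DC'}(x)|\le W_1(\DC,\DC')/\alpha$.
\end{lemma}

We therefore measure the drift in round $t$ by $\nu_t=W_1(\DC_{t-1},\DC_t)/\alpha$ and put $V=\sum_{t=2}^T\nu_t$. The distribution variation of \cite{source} is $V_D=\alpha V$. One unforeseen jump can spoil a round for any learner, so our minimax statements use a speed limit.

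\begin{assumption}\label{as:speed}
For a known $\nu\in(0,1]$, we have $\nu_t\le\nu$ for all $t$.
\end{assumption}

An \emph{instance} is a pair $(J,\{\DC_t\})$ satisfying Assumptions~\ref{as:convex}--\ref{as:speed}.

\subsection{Problem statement}

\begin{definition}
The excess risk in round $t$ is $e_t=\gap_{C_t}(x_t)$. The dynamic regret and the peak risk after a burn-in $T_0$ are
\[
\DR(T)=\sum_{t=1}^Te_t,\qquad \PR(T_0,T)=\max_{T_0<t\le T}e_t .
\]
\end{definition}

We seek the smallest bound on $\PR$ that an algorithm can guarantee with high probability on every instance. The answer is expressed through
\begin{equation}\label{eq:psi}
R(\varepsilon)=\min\{1,\sqrt{\varepsilon/m}\},\qquad
\Psi(\varepsilon,h)=\frac{R(\varepsilon)}{h}\Big(1+\frac{\sigma^2}{h^2}\Big),
\end{equation}
where division by $m=0$ gives $+\infty$. Informally, $R(\varepsilon)$ is the width of the set of $\varepsilon$-optimal actions, and $\Psi(\varepsilon,h)$ is the time needed to cross it without risking an excess of $h$. The steps have length $h$, and each must be checked for $1+\sigma^2/h^2$ rounds. The risk drifts by $\nu\Psi$ during the crossing. This suggests the rate
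\begin{equation}\label{eq:hstar}
\begin{aligned}
h_*&=\max\{h\in(0,1]:h\le\nu\Psi(h,h)\}\\
&\asymp\min\Big\{1,\ \nu^{1/2}+(\sigma^2\nu)^{1/4},\ (\nu^2/m)^{1/3}+(\sigma^4\nu^2/m)^{1/7}\Big\}.
\end{aligned}
\end{equation}
We will use that $R(\varepsilon)\ge\varepsilon$ for $\varepsilon\le1$, and that $R(K\varepsilon)\le\sqrt K R(\varepsilon)$ for $K\ge1$.

\section{Main Result}\label{sec:main}

The algorithm has three parts. A cutting-plane method chooses directions from a current \emph{anchor} point. Each direction is explored by a slow walk, which stops when the risk starts to rise. A random audit then checks that drift has not invalidated the walks.

We begin with two tools. The first is an estimate of the type known for identically distributed samples \cite{Brown,WG}, in a form that lets us pool rounds.

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_N\in[0,1]$ be independent. Let $\hat c$ be the CVaR of their empirical distribution, and $c$ the CVaR of the uniform mixture of their laws. Then $\PP(|\hat c-c|>s)\le3e^{-\alpha Ns^2/6}$ for all $s>0$.
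\end{lemma}

\begin{lemma}\label{lem:search}
For $\Gamma\ge2$ there are an integer $Q=\mathcal{O}(d^6\ln^5(d\Gamma))$, a number $\zeta\in(0,2^{-17}]$ with $1/\zeta=\mathcal{O}(d^3\ln^3(d\Gamma))$, and a deterministic procedure \textsc{Search} with the following properties.
\begin{enumerate}
\item Whatever answers it receives, it queries at most $Q$ points of $\mathbb{R}^d$ and selects one of its queries $\hat y$.
\item Let $G:\mathbb{R}^d\to[1/\Gamma,\infty)$ be any convex $\Gamma$-Lipschitz function with $G(0)\le\Gamma$ and a minimizer in $\Gamma\mathbb{B}$. If the answer to each query $y$ lies in $[e^{-\zeta}G(y),e^{\zeta}G(y)]$, then $G(\hat y)\le2\min G$.
\end{enumerate}
\end{lemma}

The algorithm takes $\gamma\in(0,1)$ and a window $w\le T$ that is a power of two. Let $Q$ and $\zeta$ be given by Lemma~\ref{lem:search} with $\Gamma=4T/r$, and set
\begin{gather*}
M=24/\zeta,\qquad I=\lceil\log_2(3T+M)\rceil,\qquad B=\lceil(Q+1)\ln(2T/\gamma)\rceil,\\
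\bar\sigma=\sigma\sqrt{6\ln(6T^2/\gamma)},\qquad \delta_0=\bar\sigma/\sqrt w+1/T .
\end{gather*}

Time is divided into batches, and batches into trials. A trial has an anchor $a$ with $a+\frac rT\mathbb{B}\subseteq\XC$ and a tolerance $\delta\ge\delta_0$. It first plays $a$ for $w$ rounds, computes the empirical CVaR $\hat c_a$ of the pooled samples, and sets
\[
\mu=M\delta,\qquad\theta=\hat c_a+\mu,\qquad
\bar\lambda(y)=\max\{\lambda\le1+1/\mu:\ a+\lambda y\in\XC\}.
\]
For a risk function $F$ with $F(a)<\theta$, let
\begin{equation}\label{eq:radial}
\lambda_F(y)=\max\{\lambda\in[0,\bar\lambda(y)]:\ F(a+\lambda y)+\mu\lambda\le\theta\}.
\end{equation}
The function $1/\lambda_F$ is a radial transformation of $F$. It is convex, minimizing it minimizes $F$, and its values can be found without going far above the level $\theta$. We evaluate it with two routines.

\smallskip
\noindent\textsc{Test}$(\lambda,l)$, where $l$ is a power of two. Play $a+\lambda y$ for up to $l$ rounds. After $i=1,2,4,\dots,l$ rounds, compute the empirical CVaR $\hat c$ of the samples of this test. If $\hat c+\mu\lambda>\theta+\bar\sigma/\sqrt i$, stop and \emph{fail}. If this never happens, \emph{pass}.

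\smallskip
\noindent\textsc{Ray}$(y)$. Let $\lambda_k=\bar\lambda(y)2^{k/w-I}$ for integers $k\le wI$. For $k=1,\dots,wI$, run \textsc{Test}$(\lambda_k,\gcd(k,w))$, stopping at the first failure.
\begin{itemize}
\item If all steps pass, put $\hat\lambda=\bar\lambda(y)$ and $\mathcal I=(-\infty,\theta-\mu\hat\lambda]$.
\item If step $k$ fails, bisect $[0,\lambda_k]$ exactly $I$ times using \textsc{Test}$(\cdot,w)$. Keep the upper half after a pass and the lower half after a failure. Let $\hat\lambda$ be the final lower endpoint, and put $\mathcal I=\{\theta-\mu\hat\lambda\}$.
\end{itemize}
The routine returns the answer $1/\hat\lambda\in(0,\infty]$ and the \emph{claim} $(a+\hat\lambda y,\mathcal I)$.

\smallskip
A function $F$ satisfies a claim $(p,\mathcal I)$ \emph{with slack} $s$ if $F(p)$ is within $s$ of $\mathcal I$. The lengths $\gcd(k,w)$ place a test of at least $i$ rounds at every $i$-th step, for each power of two $i\le w$. This lets one walk control both the largest overshoot and the total overshoot. Algorithm~\ref{alg} assembles the parts. Its last line preserves the condition $a+\frac rT\mathbb{B}\subseteq\XC$.

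\begin{algorithm}[t]
\caption{Risk-averse learning with audited ray search}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, window $w$, risk level $\alpha$, sampling number $n$, failure probability $\gamma$.
\STATE $a\leftarrow0$
\FOR{batch $j=1,2,\dots$ (halt after round $T$)}
\STATE $\delta\leftarrow\delta_0/2$
\REPEAT
\STATE $\delta\leftarrow2\delta$. Play $a$ for $w$ rounds and compute $\hat c_a,\mu,\theta$
\STATE Start a new list with the claim $(a,\{\hat c_a\})$
\STATE Run \textsc{Search}, answering each query by \textsc{Ray} and listing its claim
\STATE Let $\hat p$ be the point in the claim of the selected query
\STATE \emph{Audit:} in each of $B$ blocks, draw a listed claim $(p,\mathcal I)$ uniformly and play $p$ for $w$ rounds
\UNTIL{the empirical CVaR of every block is within $5\delta$ of its set $\mathcal I$}
\STATE $a\leftarrow(1-1/T)\hat p$
\ENDFOR
\end{algorithmic}
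\end{algorithm}

The list of claims is a certificate of progress for any risk function that satisfies it.

\begin{lemma}\label{lem:cert}
If a risk function $F$ satisfies all claims of a trial with slack $6\delta$, then $\gap_F(\hat p)\le\frac23\gap_F(a)+\mu$.
\end{lemma}

Let $\mathcal G$ be the following event. For all $s,i$ with $s+i-1\le T$, the empirical CVaR of $\{J(x_s,\xi_t^l):s\le t<s+i,\ l\le n\}$ is within $\bar\sigma/\sqrt i$ of the risk of $x_s$ under the uniform mixture of $\DC_s,\dots,\DC_{s+i-1}$. Since $x_s$ is independent of these noise variables, Lemma~\ref{lem:conc} and a union bound give $\PP(\mathcal G)\ge1-\gamma/2$.

Consider a batch that starts in round $s$, observed up to round $t$. Let $f=C_s$, and let $v$ be any number with
\begin{equation}\label{eq:v}
\min\Big\{1,\sum_{s<t'\le t}\nu_{t'}\Big\}\le v\le1 .
\end{equation}
By Lemma~\ref{lem:w1} and convexity of $W_1$, the risk function of any mixture of $\DC_s,\dots,\DC_t$ is uniformly within $v$ of $f$. So on $\mathcal G$, an estimate $\hat c$ from $i$ consecutive rounds at a point $p$ satisfies
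\begin{equation}\label{eq:est}
|\hat c-f(p)|\le v+\bar\sigma/\sqrt i .
\end{equation}
Define
\[
S(b)=\frac{R(b)}{w}+\Big(\frac{\bar\sigma^2R(b)}{w}\Big)^{1/3}.
\]

\begin{lemma}\label{lem:ray}
A call of \textsc{Ray} lasts at most $2wI^2$ rounds. Let $f,v$ be as above, let $\ell=\theta+v+2\delta$, and let $b\ge\ell-\min f$. On $\mathcal G$ we have $f(a)\le\ell$, and the following hold up to round $t$.
\begin{enumerate}
\item Every point $x$ played by a call satisfies $f(x)\le\ell+24S(b)$.
\item The sum of $[f(x)-\ell]_+$ over the rounds of a completed call is $\mathcal{O}\big(I(\bar\sigma\sqrt w+R(b)/w)\big)$.
\item A returned claim $(p,\mathcal I)$ has $f(p)\le\ell$. If $v\le\delta$, then $f$ satisfies it with slack $3\delta$.
\end{enumerate}
\end{lemma}

\subsection{Arbitrary drift}

\begin{theorem}\label{thm:iss}
Let Assumptions~\ref{as:convex} and~\ref{as:lip} hold. There is an integer $T_w=\tO(d^6w)$ such that, with probability at least $1-\gamma$, Algorithm~\ref{alg} satisfies both of the following.
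\begin{enumerate}
\item In every round $T_w<t\le T$,
\begin{equation}\label{eq:iss}
e_t\le b_t+24S(b_t),\qquad b_t=13M\Big(\delta_0+\sum_{t-T_w<s\le t}\nu_s\Big).
\end{equation}
\item The dynamic regret is
\begin{equation}\label{eq:dr}
\DR(T)=\tO\Big(d^9\Big[w(1+V)+\frac{\sigma T}{\sqrt w}+T\min\Big\{\frac1{w^2},\frac1{mw^4}\Big\}\Big]\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Accepted trials.} Consider an audit that ends by round $T$, and condition on the past at its start. The distributions are fixed in advance and the blocks have fixed length. Hence the risk functions $F_1,\dots,F_B$ of the mixtures over its blocks are determined.

Suppose that each $F_i$ fails to satisfy some claim with slack $6\delta$. The probability that no block draws such a claim is at most $(1-\frac1{Q+1})^B\le\gamma/(2T)$. If some block does, then on $\mathcal G$ the audit rejects, because that block's estimate has error at most $\delta$. There are at most $T$ audits. So with probability at least $1-\gamma$, the event $\mathcal G$ holds and every accepted trial has a block whose risk function satisfies \emph{all} claims with slack $6\delta$. We work on this event.

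\emph{Rejected trials.} Let $v$ satisfy \eqref{eq:v} at the end of a trial, and suppose $\delta\ge v$. By \eqref{eq:est} and Lemma~\ref{lem:ray}, $f$ satisfies all claims with slack $3\delta$, and all audit estimates are within $2\delta$ of $f$. The trial is then accepted. Thus $\delta$ is doubled after a trial only if $\delta<v$, and at all times
\begin{equation}\label{eq:delta}
\delta\le\max\{\delta_0,2v\}.
\end{equation}
Since $\delta_0\ge1/T$ and $v\le1$, a batch has at most $2+\log_2T$ trials. Its length is at most
\[
\Delta=\lceil2+\log_2T\rceil(1+2QI^2+B)w=\tO(d^6w).
\]

\emph{The anchors.} Let batch $j$ occupy the rounds $\TC_j$, start in round $s_j$, and have anchor $a_j$. Put $f_j=C_{s_j}$ and $g_j=\gap_{f_j}(a_j)$. For every batch but the last, put $v_j=\min\{1,\sum_{s_j<t\le s_{j+1}}\nu_t\}$.

The block function $F$ of the accepted trial is within $v_j$ of $f_j$ and within $2v_j$ of $f_{j+1}$. Shrinking $\hat p$ changes its risk by at most $1/T$. Lemma~\ref{lem:cert} and \eqref{eq:delta} give
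\begin{equation}\label{eq:rec}
g_{j+1}\le\tfrac23(g_j+2v_j)+M(\delta_0+2v_j)+4v_j+\tfrac1T\le\tfrac23g_j+3M(\delta_0+v_j).
\end{equation}

\emph{Individual rounds.} Let $t\in\TC_j$ and let $v$ satisfy \eqref{eq:v}. By \eqref{eq:est} and \eqref{eq:delta},
\[
\ell-\min f_j+2v\le g_j+(M+3)\delta+4v\le b:=g_j+3M(\delta_0+v).
\]
Since $C_t$ is within $v$ of $f_j$,
\begin{equation}\label{eq:round}
e_t\le b+[f_j(x_t)-\ell]_+ .
\end{equation}
By Lemma~\ref{lem:ray}, the last term is at most $24S(b)$, and it vanishes in anchor and audit rounds.

Let $E=\lceil\log_{3/2}T\rceil$ and $T_w=(E+1)\Delta$. If $t>T_w$, then batches $j-E,\dots,j$ exist and all start after round $t-T_w$. Take the smallest $v$ in \eqref{eq:v} and iterate \eqref{eq:rec} $E$ times from $g_{j-E}\le1$. This gives
\[
b\le\tfrac1T+12M\delta_0+3M\sum_{t-T_w<s\le t}\nu_s\le b_t .
\]
As $S$ is nondecreasing, \eqref{eq:iss} follows.

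\emph{Regret.} The last batch contributes at most $\Delta$. Any other batch has at most $|\TC_j|/w$ calls of \textsc{Ray}, because each trial has at most $Q$ calls and an audit of $Bw\ge Qw$ rounds. Put $\bar b_j=g_j+3M(\delta_0+v_j)$. Summing over these batches, \eqref{eq:round} and Lemma~\ref{lem:ray} give
\[
\DR(T)\le\Delta+\sum_j|\TC_j|\Big[\bar b_j+\mathcal{O}(I)\Big(\frac{\bar\sigma}{\sqrt w}+\frac{R(\bar b_j)}{w^2}\Big)\Big].
\]
Unrolling \eqref{eq:rec} and using $|\TC_j|\le\Delta$ yields
\[
\sum_j|\TC_j|\bar b_j\le3\Delta+12M\delta_0T+12M\Delta V .
\]
Also $R(b)/w^2\le\min\{w^{-2},\,b+(mw^4)^{-1}\}$ by the arithmetic--geometric mean inequality. Since $M=\tO(d^3)$, we obtain \eqref{eq:dr}.
\end{proof}

\begin{remark}
Suppose that $V\ge1$ is known. Choose $w\asymp\max\{(\sigma T/V)^{2/3},(T/V)^{1/3}\}$. Then
\[
\DR(T)=\tO\big(d^9[(\sigma^2VT^2)^{1/3}+V^{2/3}T^{1/3}]\big).
\]
If this $w$ lies outside $[1,T]$, the bound exceeds $T$ and is trivial. Apart from empirical CVaR values, each query of \textsc{Search} needs a number of real arithmetic operations polynomial in $d$, and one intersection of a ray with the boundary of $\XC$.
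\end{remark}

\begin{corollary}\label{cor:tune}
Let Assumptions~\ref{as:convex}--\ref{as:speed} hold and $T\ge1/\nu$. Suppose that $0<\varepsilon\le h\le R(\varepsilon)$, $\varepsilon\ge\nu\Psi(\varepsilon,h)$ and $\varepsilon^3\ge\sigma^2\nu$. Let $w$ be the largest power of two not exceeding $\varepsilon/\nu$. With probability at least $1-\gamma$, $\PR(T_w,T)=\tO(d^9h)$. If also $\varepsilon^3\ge\nu^2R(\varepsilon)$, then $\DR(T)=\tO(d^9\varepsilon T)$ on the same event.
\end{corollary}

\begin{proof}
We have $1\le\Psi(\varepsilon,h)\le\varepsilon/\nu\le T$, so $w$ is admissible. Moreover $w\ge\varepsilon/(2\nu)\ge\Psi(\varepsilon,h)/2$. Hence
\[
\frac wT\le\nu w\le\varepsilon,\qquad\frac{\sigma}{\sqrt w}\le\sqrt2\,\varepsilon,\qquad\frac{R(\varepsilon)}w\le2h,\qquad\frac{\sigma^2R(\varepsilon)}w\le2h^3 .
\]
It follows that $b_t=\tO(d^9\varepsilon)$ and $R(b_t)=\tO(d^{9/2}R(\varepsilon))$, and \eqref{eq:iss} gives the first claim. Under the last condition, $w^{-2}\le4\varepsilon$ if $R(\varepsilon)=1$, and $(mw^4)^{-1}\le16\varepsilon$ otherwise. Now apply \eqref{eq:dr} with $V\le\nu T$.
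\end{proof}

\subsection{Minimax peak risk}

Both lower bounds use one family of instances, in which the risk has an almost flat floor that ends at a steep wall. Tilting the floor forces the learner to move, and the wall may lie anywhere along the way.

Fix $\varepsilon$ and $h$ with
\begin{equation}\label{eq:hard}
0<\varepsilon\le h\le R(\varepsilon),\qquad\varepsilon\le\nu\Psi(\varepsilon,h).
\end{equation}
Let $c_1=10^{-18}$ and put
\[
A=c_1\varepsilon,\qquad H=2c_1h,\qquad R_0=R(A)/10,\qquad k=\lceil2A/\nu\rceil,\qquad k'=\lceil1/\nu\rceil .
\]
We have $R_0/H\ge R(\varepsilon)/(20\sqrt{c_1}\,h)$ and $k\le2\Psi(\varepsilon,h)$. Therefore
\begin{equation}\label{eq:par}
2A\le H\le\frac{R_0}{10},\qquad\frac{mR_0^2}2\le\frac A{200},\qquad k\le k'\le\frac2\nu,\qquad3k\le10^{-6}\,\frac{R_0}H\Big(1+\frac{\sigma^2}{H^2}\Big).
\end{equation}

Let $\XC=\mathbb{B}$ and let $u$ be a unit vector. For a tilt $q\in A\mathbb{B}$ and a wall position $\rho\in[0.8R_0,R_0]$, define
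\[
\varphi(x;q,\rho)=\max\big\{\langle q,x\rangle/R_0,\ \ \|x\|-R_0-A,\ \ \langle u,x\rangle-\rho-A\big\}.
\]
This function is convex and $1$-Lipschitz in $x$, vanishes at $x=0$, and takes values in $[-A,1]$. It is $1$-Lipschitz in $\rho$. It is $3$-Lipschitz in $q$, because the second term dominates the first when $\|x\|\ge3R_0$. For $\xi=(\iota,z,q,\rho)$ with $\iota\in\{0,1\}$ and $z\in[0,1]$, let
\[
J(x,\xi)=\frac m2\|x\|^2+\frac\iota8\Big(\frac12+z+\varphi(x;q,\rho)\Big).
\]
This cost takes values in $[0,1]$ and satisfies Assumptions~\ref{as:convex} and~\ref{as:lip}.

Under $\DC_t$, let $\xi=(1,Z,q_t,\rho_t)$ with probability $\alpha$, where $Z$ has density $2\sin^2(\pi z)$ on $[0,1]$. Otherwise let $\xi=(0,0,0,R_0)$. The worst $\alpha$-fraction of outcomes is $\{\iota=1\}$. Using this, and coupling the copies of $\iota$ and $Z$, we get
\[
C_t(x)=\frac m2\|x\|^2+\frac{1+\varphi(x;q_t,\rho_t)}8,\qquad\nu_t\le\|q_t-q_{t-1}\|+|\rho_t-\rho_{t-1}| .
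\]

A \emph{reference instance} has $\rho_t\equiv R_0$ and $\|q_t-q_{t-1}\|\le\nu/2$. Its risks and observations do not depend on $u$, since the third term of $\varphi$ is then dominated by the second. On a reference instance, for any unit vector $u'$, comparison with the action $R_0u'$ gives
\begin{equation}\label{eq:lag}
q_t=-Au'\ \text{ and }\ \langle u',x_t\rangle\le0.9R_0\quad\Longrightarrow\quad e_t\ge\frac A{80}-\frac{mR_0^2}2\ge\frac A{200}.
\end{equation}
Let $\KC_u=\{x:\langle u,x\rangle>0.8\|x\|\}$. The next lemma says that advancing quickly into a cone that has not been visited recently is unsafe.

\begin{lemma}\label{lem:cross}
Fix an algorithm, a reference instance, and times $t_0\ge0$, $t_1=t_0+k'$ and $t_1<t_2\le\min\{T,t_1+3k\}$. Let $\EC$ be the event that $x_t\notin\KC_u$ for all $t\in(t_0,t_1]$, and $\langle u,x_t\rangle>0.9R_0$ for some $t\in(t_1,t_2]$. If $\EC$ has probability at least $1/2$ on the reference instance, then on some instance $\PP(\PR(t_1,t_2)\ge H/16)\ge1/4$.
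\end{lemma}

\begin{theorem}\label{thm:peak}
Let Assumptions~\ref{as:convex}--\ref{as:speed} hold, and let $h_*$ be given by \eqref{eq:hstar}.
\begin{enumerate}
\item Let $T\ge1/\nu$, and let $w$ be the largest power of two not exceeding $h_*/\nu$. With probability at least $1-\gamma$, Algorithm~\ref{alg} achieves $\PR(T_w,T)=\tO(d^9h_*)$, where $T_w=\tO(d^6h_*/\nu)$.
\item There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $\XC=\mathbb{B}$, $T_0\ge0$ and $T\ge T_0+6/\nu$. For every algorithm there is an instance on which $\PP(\PR(T_0,T)\ge ch_*)\ge1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The claim is trivial if $h_*=1$. Otherwise $h_*=\nu\Psi(h_*,h_*)$ by continuity. Since $R(h_*)\ge h_*$, this gives $h_*^3\ge\sigma^2\nu$. Apply Corollary~\ref{cor:tune} with $\varepsilon=h=h_*$.

2) The choice $\varepsilon=h=h_*$ satisfies \eqref{eq:hard}. Put $t_0=T_0$, $t_1=t_0+k'$ and $t_2=t_1+2k\le T$. Take the reference instance in which $q_t=Au$ up to round $t_1$, then moves linearly to $-Au$ at round $t_2$, and stays there.

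If $\PR(T_0,T)\ge A/200$ has probability at least $1/4$ on this instance, we are done. Otherwise, with probability at least $3/4$, all excess risks after $T_0$ are below $A/200$. In that case \eqref{eq:lag} with $u'=-u$ shows that $x_t\notin\KC_u$ on $(t_0,t_1]$. With $u'=u$ it shows that $\langle u,x_{t_2}\rangle>0.9R_0$. So $\PP(\EC)\ge3/4$ and Lemma~\ref{lem:cross} applies. In both cases $c=c_1/200$ suffices.
\end{proof}

\begin{remark}
Write $\omega=\alpha\nu$ for the Wasserstein speed. In the convex case,
\[
h_*\asymp\min\big\{1,\ (\omega/(\alpha^2n))^{1/4}+(\omega/\alpha)^{1/2}\big\}.
\]
Thus sampling stops helping at $n\asymp1/\omega$, whatever the risk level. Beyond that point one round suffices to check a step, and the obstacle is that only one step can be taken per round.
\end{remark}

\subsection{Trade-off with dynamic regret}

The preceding lower bound uses a single crossing. To force a loss in regret we need many crossings into unvisited cones. A dimension logarithmic in $1/\nu$ provides enough of them.

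\begin{theorem}\label{thm:trade}
Let Assumptions~\ref{as:convex}--\ref{as:speed} hold, and let $0<\varepsilon\le h\le R(\varepsilon)$.
\begin{enumerate}
\item Suppose that $\varepsilon\ge\nu\Psi(\varepsilon,h)$, $\varepsilon^3\ge\sigma^2\nu+\nu^2R(\varepsilon)$ and $T\ge1/\nu$. With $w$ as in Corollary~\ref{cor:tune}, Algorithm~\ref{alg} achieves $\DR(T)=\tO(d^9\varepsilon T)$ and $\PR(T_w,T)=\tO(d^9h)$ with probability at least $1-\gamma$.
\item Suppose that $\varepsilon\le\nu\Psi(\varepsilon,h)$, $\XC=\mathbb{B}$, $d\ge64\ln(8/\nu)$ and $T\ge2T_0+16/\nu$. For every algorithm there is an instance on which
\[
\E[\DR(T)]\ge c\,\varepsilon T\qquad\text{or}\qquad\PP(\PR(T_0,T)\ge ch)\ge1/4,
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Corollary~\ref{cor:tune}. For part 2, note that \eqref{eq:hard} holds.

Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/4$ with probability at most $e^{-d/32}$. Since $d\ge64\ln(4k')$, a union bound gives a set $\mathcal U$ of $4k'$ unit vectors with pairwise inner products at most $1/4$. Their cones are disjoint. Indeed, $x\in\KC_u\cap\KC_{u'}$ would give $\langle u+u',x\rangle>1.6\|x\|$, whereas $\|u+u'\|\le\sqrt{2.5}<1.6$.

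Draw a reference instance at random as follows. Keep $q_t=0$ up to round $T_0+k'$, and divide the remaining time into cycles of $3k$ rounds. For each cycle draw $u\in\mathcal U$ uniformly and independently. Move the tilt linearly to $-Au$ in $k$ rounds, hold it for $k$ rounds, and return it to $0$ in $k$ rounds. The number $N$ of complete cycles satisfies $3kN\ge T-T_0-4k'\ge T/2$.

Call a cycle \emph{missed} if none of its actions has $\langle u,x_t\rangle>0.9R_0$. By \eqref{eq:lag}, a missed cycle costs at least $kA/200$. We are done unless $\E[\DR(T)]\le10^{-4}AT$ on every reference instance, so assume this. The expected number of missed cycles is then at most $T/(50k)\le0.12N$. Hence some cycle $(t_1,t_1+3k]$ is missed with probability at most $0.12$.

The direction $u$ of this cycle is independent of the actions in the preceding $k'$ rounds, and these actions meet at most $k'$ of the $4k'$ cones. So they meet $\KC_u$ with probability at most $1/4$. The event $\EC$ for this cycle therefore has probability at least $0.63$. Fix a realization of all the directions under which its conditional probability is at least $1/2$, and apply Lemma~\ref{lem:cross}. The claim follows with $c=10^{-4}c_1$.
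\end{proof}

\begin{remark}
Let $m=0$, fix $\alpha$ and $n$, and let $\nu\to0$ with $d=\lceil64\ln(8/\nu)\rceil$ and $T=\lceil\nu^{-2}\rceil$. Take $\gamma=1/T$, so that the regret bound also holds in expectation. Then $\Psi(\varepsilon,h)\asymp h^{-3}$, and all losses between the two parts are polylogarithmic in $1/\nu$. The frontier is $\varepsilon h^3\asymp\nu$ for $\nu^{1/3}\lesssim\varepsilon\lesssim\nu^{1/4}$. At one end, the regret $\nu^{1/3}T$, which is the rate $T^{2/3}V^{1/3}$ at $V=\nu T$, forces peak risk $\nu^{2/9}$. At the other, the optimal peak risk $\nu^{1/4}$ forces regret $\nu^{1/4}T$. Varying $w$ traces the curve between them.
\end{remark}

\section{Conclusions}\label{sec:concl}

We determined, up to dimension and logarithmic factors, how close to CVaR-optimal every action of a learner can be under bounded Wasserstein drift. The rate is set by the time needed to cross the near-optimal region cautiously. In logarithmic dimension, the same quantity governs the trade-off with dynamic regret. Several questions remain. The factor $d^9$ is not optimized, and the window is tuned with knowledge of $\nu$. We have not proved the trade-off in fixed dimension, and our audit relies on distributions that do not react to the learner.

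\section{Appendix}

\noindent\textit{Proof of Lemma~\ref{lem:conc}:}
Fix $y$. Let $\hat p$ be the fraction of the $Y_i$ exceeding $y$, let $p=\E\hat p$, and put
\[
e(y)=|\min\{1,\hat p/\alpha\}-\min\{1,p/\alpha\}|\le1 .
\]
Let $0<s\le1$. If $p\le\alpha$, then $e(y)>s$ implies $|\hat p-p|>\alpha s$. By Bernstein's inequality, this has probability at most $2e^{-3\alpha Ns^2/8}$. If $p>\alpha$, then $e(y)>s$ implies $\hat p<(1-s)p$. By Chernoff's bound, this has probability at most $e^{-\alpha Ns^2/2}$.

In both cases $\PP(e(y)>s)\le2e^{-\alpha Ns^2/3}$, and so
\[
\E\exp(\alpha Ne(y)^2/6)\le1+\int_1^\infty2z^{-2}dz=3 .
\]
By \eqref{eq:cvar}, $|\hat c-c|\le\int_0^1e(y)\,dy$. Jensen's inequality gives $\E\exp(\alpha N|\hat c-c|^2/6)\le3$, and Markov's inequality finishes the proof. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:search}:}
The procedure finds a point at which a paraboloid nearly touches $\ln G$ from above, and cuts there. Put
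\begin{gather*}
K=\lceil12d^2\ln(16\Gamma^3)\rceil,\qquad Y=2\Gamma(K+1)e^{K/(4d^2)},\qquad L=\ln(\Gamma^2(1+Y)),\\
\kappa=32d^2L,\qquad\beta=(64\sqrt d\,L\kappa)^{-1},\qquad\zeta=\kappa\beta^2=(2^{17}d^3L^3)^{-1}.
\end{gather*}
Note that $1\le L=\mathcal{O}(\ln(d\Gamma))$. Every answer is clipped to $[1/\Gamma,\Gamma(1+Y)]$.

\emph{The procedure.} Start from the ellipsoid $2\Gamma\mathbb{B}$ and make $K$ iterations. In each, use affine coordinates $z$ in which the current ellipsoid is $\mathbb{B}$, with standard basis $\mathbf e_1,\dots,\mathbf e_d$. The \emph{score} of a query at $z$ is the logarithm of its answer minus $\kappa\|z\|^2/2$.

Query $z=0$. Then repeatedly query the $2d$ neighbors $z\pm\beta\mathbf e_i$, and move to one whose score exceeds the recorded score of $z$ by more than $\zeta$. Stop when there is none. The log-answers lie in an interval of length $L$. So there are at most $L/\zeta$ moves, and throughout
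\begin{equation}\label{eq:z}
\kappa\|z\|^2\le2L,\qquad\text{that is,}\qquad\|z\|\le1/(4d).
\end{equation}

Let $z$ be the terminal point. Let $z'_\parallel$ denote the component of $z'$ along $z/\|z\|$, or along $\mathbf e_1$ if $z=0$, and let $z'_\perp$ be the orthogonal part. The next ellipsoid is
\[
\Big\{z':\ \|z'\|^2+\tfrac1d(z'_\parallel+1)\big(z'_\parallel-\tfrac1{4d}\big)\le1\Big\}.
\]
It contains $\mathbb{B}\cap\{z'_\parallel\le1/(4d)\}$. After $K$ iterations, select the terminal query with the smallest answer. The number of queries is at most $K(1+2d(1+L/\zeta))=\mathcal{O}(d^6L^5)$.

\emph{The ellipsoids.} Completing the square, the new ellipsoid is $(1+\frac1d)(z'_\parallel+s)^2+\|z'_\perp\|^2\le\chi$, with $0\le s\le1$ and $\chi\le1+1/(2d^2)$. The volume is multiplied by
\[
\chi^{d/2}(1+1/d)^{-1/2}\le\exp\Big(\frac1{4d}-\frac{\ln2}{2d}\Big)\le e^{-1/(11d)}.
\]
In the original coordinates, the longest semi-axis grows by a factor of at most $e^{1/(4d^2)}$, and the center moves by at most that semi-axis. Each query lies in the current ellipsoid, so all queries lie in $Y\mathbb{B}$.

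\emph{The cuts.} Let $G$ be as in the statement. Its values on $Y\mathbb{B}$ lie in the clipping range, so clipping preserves the accuracy of the answers. Write $G$ in the current coordinates. The stopping rule gives
\[
G(z\pm\beta\mathbf e_i)\le G(z)e^{s_\pm},\qquad s_\pm=\pm\kappa\beta z_i+\tfrac72\zeta .
\]
By \eqref{eq:z}, $s_\pm^2\le4L\zeta+25\zeta^2\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we get $e^{s_\pm}\le1\pm\kappa\beta z_i+8L\zeta$. Any subgradient $g$ of $G$ at $z$ satisfies $\pm\beta g_i\le G(z\pm\beta\mathbf e_i)-G(z)$. Hence
\[
|g_i/G(z)-\kappa z_i|\le8L\zeta/\beta=1/(8\sqrt d).
\]
For every $z'\in\mathbb{B}$ it follows that
\[
G(z')\ge G(z)\big(\tfrac34+\kappa\langle z,z'-z\rangle\big).
\]
If $G(z')<\frac34G(z)$, then $z\ne0$ and $z'_\parallel<\|z\|\le1/(4d)$, so $z'$ is retained.

Finally, in the original coordinates, $G\le\frac98\min G$ on the ball of radius $1/(8\Gamma^2)$ about the minimizer in $\Gamma\mathbb{B}$. This ball lies in the first ellipsoid. By the choice of $K$, its volume exceeds that of the last one. So some iteration discards one of its points, and there $\frac34G(z)\le\frac98\min G$. Therefore $G(\hat y)\le\frac32e^{2\zeta}\min G\le2\min G$. \qed

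\medskip
\noindent\textit{Proof of Lemma~\ref{lem:cert}:}
The anchor claim gives $F(a)\le\theta-\mu/2$. The set
\[
\Omega=\{(p,s):\ a+p\in\XC,\ \ 0\le s\le1+1/\mu,\ \ F(a+p)+\mu s\le\theta\}
\]
is convex and contains the origin. The function $G(y)=1/\lambda_F(y)$ is its gauge at $(y,1)$, so $G$ is convex. The set $\Omega$ contains $(0,1/2)$ and all $(p,0)$ with $\|p\|\le r/T$. Hence $G(0)\le2$, and subadditivity of the gauge shows that $G$ is $(T/r)$-Lipschitz. Also $G\ge1/(2T)$ and $G(y)\ge\|y\|/2$, so $G$ has a minimizer in $4\mathbb{B}$. Thus $G$ meets the conditions of Lemma~\ref{lem:search} with $\Gamma=4T/r$.

Consider a query $y$ with result $\hat\lambda$. Let $\psi(\lambda)=F(a+\lambda y)+\mu\lambda$ and $\tau=1-12/M$. The claim gives $\psi(\hat\lambda)\le\theta+6\delta$. By convexity,
\[
\psi(\tau\hat\lambda)\le\theta-(1-\tau)\mu/2+6\delta=\theta,
\]
so $\lambda_F(y)\ge\tau\hat\lambda$. Conversely, suppose $\lambda_F(y)>\hat\lambda$. Then $\hat\lambda<\bar\lambda(y)$, so the claim is two-sided, and
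\[
\theta-6\delta\le\psi(\hat\lambda)\le\theta-\big(1-\hat\lambda/\lambda_F(y)\big)\mu/2 .
\]
This gives $\hat\lambda\ge\tau\lambda_F(y)$. Since $-\ln\tau\le24/M=\zeta$, all answers have the accuracy required by Lemma~\ref{lem:search}.

Let $x^*$ minimize $F$, and put $\lambda^*=(\theta-F(x^*))/\mu\le1+1/\mu$. The direction $y=(x^*-a)/\lambda^*$ has $\lambda_F(y)\ge\lambda^*$. By Lemma~\ref{lem:search}, the selected query has $\hat\lambda\ge\tau\lambda^*/2\ge\lambda^*/3$. Its claim then yields
\[
\gap_F(\hat p)\le\tfrac23(\theta-F(x^*))+6\delta\le\tfrac23\big(\gap_F(a)+\mu+6\delta\big)+6\delta\le\tfrac23\gap_F(a)+\mu .
\]
This proves the lemma. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:ray}:}
There are at most $I$ powers of two $i\le w$. For each, the steps with $\gcd(k,w)=i$ use at most $wI$ rounds. The bisection uses at most $wI$ more. This proves the bound on the duration.

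Let $\psi(\lambda)=f(a+\lambda y)+\mu\lambda$ and $z_k=a+\lambda_ky$. Over an interval of length $2^{-I}\bar\lambda(y)$, the function $\psi$ changes by at most
\begin{equation}\label{eq:fine}
(\|y\|+\mu)\bar\lambda(y)2^{-I}\le(3+\mu)/(3T+M)\le\delta .
\end{equation}
By \eqref{eq:est}, $\psi(0)\le\theta-\mu+\delta+v$. So $\psi\le\theta+v$ on $[0,\lambda_0]$, and in particular $f(a)\le\ell$. Again by \eqref{eq:est},
\begin{equation}\label{eq:test}
\begin{aligned}
\text{a failed test at $\lambda$}&\ \Longrightarrow\ \psi(\lambda)>\theta-v,\\
\text{surviving the check after $i$ rounds at $\lambda$}&\ \Longrightarrow\ \psi(\lambda)\le\theta+v+2\bar\sigma/\sqrt i .
\end{aligned}
\end{equation}

1) Suppose that step $k$ is played, and let $i\le w$ be a power of two. Some $j\in[k-i,k-1]$ is a multiple of $i$. Either $j\le0$, or step $j$ passed a test of at least $i$ rounds. In both cases $f(z_j)\le\theta+v+2\bar\sigma/\sqrt i$. Moreover,
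\[
\|z_k-z_j\|\le(1-2^{-i/w})\|z_k-a\|\le(i/w)\|z_k-a\| .
\]
For $i=w$, both $a$ and $z_j$ lie in $\{f\le\ell\}$. This set has diameter at most $\min\{2,2\sqrt{2b/m}\}\le3R(b)$. Hence $\|z_k-a\|\le2\|z_j-a\|\le\varrho:=6R(b)$. For every power of two $i\le w$ we conclude that
\begin{equation}\label{eq:over}
f(z_k)\le\theta+v+2\bar\sigma/\sqrt i+\varrho i/w .
\end{equation}
Bisection points lie between $a$ and the last step, so they satisfy \eqref{eq:over} by convexity.

Put $i^*=(\bar\sigma w/\varrho)^{2/3}$ and $P=(\bar\sigma^2\varrho/w)^{1/3}$. We bound the last two terms of \eqref{eq:over}. If $i^*<1$, take $i=1$ to get $3\varrho/w$. If $1\le i^*\le w$, take $i\in(i^*/2,i^*]$ to get $4P$. If $i^*>w$, take $i=w$ to get $2\delta+P$. Each bound is at most $2\delta+24S(b)$.

2) The function $\chi(\lambda)=[\psi(\lambda)-\theta-v]_+$ is convex, nonnegative and zero at $0$, so it is nondecreasing. Let $K$ be the last passed step, and consider a step $1\le k\le K$. If $K-k+1\ge w$, then $[k,K]$ contains a multiple of $w$. By \eqref{eq:test}, $f(z_k)\le\ell$, and the step contributes nothing.

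Otherwise $[k,K]$ contains a multiple of the largest power of two not exceeding $K-k+1$. Hence $\chi(\lambda_k)\le2\sqrt2\,\bar\sigma/\sqrt{K-k+1}$. At most $w/i$ of these remaining steps have $\gcd(k,w)=i$. The $l$-th of them from the end has $\chi(\lambda_k)\le4\bar\sigma/\sqrt{li}$. For $l=1$ this follows from its own test, and for $l\ge2$ from $K-k\ge(l-1)i$. Together they contribute at most
\[
\sum_{l\le w/i}i\cdot\frac{4\bar\sigma}{\sqrt{li}}\le8\bar\sigma\sqrt w .
\]
There are at most $I$ values of $i$.

At most $I+1$ tests remain: the failed step and the bisection tests. By \eqref{eq:over} with $i=1$, the first round of each contributes at most $2\bar\sigma+\varrho/w$. Round $l\ge2$ of a test follows a survived check after at least $l/2$ rounds, so it contributes at most $2\sqrt2\,\bar\sigma/\sqrt l$. Each test thus contributes at most $6\bar\sigma\sqrt w+\varrho/w$.

3) Either $\hat\lambda=0$, or $\hat\lambda$ passed a test of $w$ rounds. So $f(p)\le\psi(\hat\lambda)\le\ell$, and $\ell\le\theta+3\delta$ when $v\le\delta$. After a bisection, the upper endpoint has failed a test. Then \eqref{eq:test} and \eqref{eq:fine} give $\psi(\hat\lambda)>\theta-v-\delta\ge\theta-2\delta$. \qed

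\medskip
\noindent\textit{Proof of Lemma~\ref{lem:cross}:}
Let $\PP_0$ be the law of the interaction on the reference instance. Put
\[
K=\Big\lfloor\frac{R_0}{10H}\Big\rfloor,\qquad N_0=\Big\lfloor\frac{\sigma^2}{1000H^2}\Big\rfloor,\qquad\rho^{(j)}=0.8R_0+(j-1)H\quad(1\le j\le K).
\]
Then $\rho^{(j)}+H\le0.9R_0$. Also $K\ge R_0/(20H)$ and $N_0+1\ge(1+\sigma^2/H^2)/1001$. By \eqref{eq:par}, $K(N_0+1)\ge5(t_2-t_1)$.

\emph{Some slab is crossed quickly.} Let $\tau_j$ be the first round after $t_1$ with $\langle u,x_t\rangle>\rho^{(j)}+H$. Let $N_j$ count the rounds $t_1<t<\tau_j$ with $\langle u,x_t\rangle\in(\rho^{(j)},\rho^{(j)}+H]$. On $\EC$, all $\tau_j\le t_2$. The slabs are disjoint, so $\sum_{j=1}^KN_j\le t_2-t_1$, and at most $K/5$ indices have $N_j>N_0$. Averaging over $j$, we find one for which
\[
\EC_j=\{x_t\notin\KC_u\text{ on }(t_0,t_1],\ \ \tau_j\le t_2,\ \ N_j\le N_0\}
\]
has $\PP_0(\EC_j)\ge\frac45\cdot\frac12=0.4$.

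\emph{A wall in this slab.} Define a new instance with the same tilts. Its wall moves linearly from $R_0$ at round $t_0$ to $\rho^{(j)}$ at round $t_1$, and then stays. The speed of the wall is at most $0.2R_0/k'\le\nu/2$, so Assumption~\ref{as:speed} holds. Let $\PP_j$ be the corresponding law.

Recall that $\varphi\ge-A$. If $\langle u,x\rangle\le\rho_t$, the third term of $\varphi$ is at most $-A$, so the two instances agree at $x$. They also agree at every $x\notin\KC_u$. For $\|x\|\le R_0$ this is the previous case. For $\|x\|>R_0$ it follows from $\langle u,x\rangle-\rho_t\le0.8(\|x\|-R_0)$. If $\langle u,x\rangle\le\rho^{(j)}+H$, the two values of $\varphi$ differ by at most $H$. Finally, on the new instance, comparison with the action $0$ shows that $\EC_j$ implies
\[
e_{\tau_j}\ge(H-A)/8\ge H/16 .
\]

\emph{The wall is not noticed in time.} Let $\PP'$ be the law of a hybrid experiment. It uses the new instance in the first $N_0$ rounds counted by $N_j$, and the reference instance in all other rounds. The event $\EC_j$ is determined by the actions up to round $\tau_j$. On it, $\PP'$ and $\PP_j$ use the same observation laws before $\tau_j$. Hence $\PP'(\EC_j)=\PP_j(\EC_j)$.

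The square root of the density of $Z$, extended by zero, has a derivative with squared $L^2$ norm $\pi^2$. So the Hellinger affinity between the law of $Z$ and a shift of it by at most $H$ is at least $1-\pi^2H^2/2$. A sample is affected only when $\iota=1$. The affinity of the $n$ observations of a modified round is therefore at least
\[
(1-\alpha\pi^2H^2/2)^n\ge1-5H^2/\sigma^2 .
\]
If $N_0=0$, then $\PP'=\PP_0$. Otherwise, every trajectory has at most $N_0$ modified rounds. Backward induction over the rounds shows that the affinity of $\PP'$ and $\PP_0$ is at least $(1-5H^2/\sigma^2)^{N_0}\ge0.995$. Their total variation distance is thus at most $\sqrt{1-0.995^2}<0.1$. It follows that $\PP_j(\EC_j)\ge0.3$. \qed

\end{document}
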